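# HOW RECURSIVE OPTIMIZERS DEPEND ON THE COMPLEXITY MEASURE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeugmann (1988) showed that the synthesis of optimal programs can be transferred between any two complexity measures by changing the operator. He left the same question open for compression indices and for absolute compression indices. We prove that transfer is always possible in the first case, and we determine how badly it fails in the second. For general recursive operators, transferability between measures is equivalent, under recursive reductions in both directions, to inclusion between $\Pi^1_1$ sets. In particular, every countable partial order occurs. The cause is a $\Sigma^1_1$ set of functions attached to each measure, and every $\Sigma^1_1$ set containing the recursive functions arises in this way. As an application, Zeugmann's conjecture on absolutely compressed predicates holds for Turing time and fails when the length of the program is added to the time. The measures satisfying it have a $\Sigma^1_1$-complete index set.

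## 1. Introduction

A recursive optimizer receives a function from a given class, either by its values or by an arbitrary program. It returns a program for that function which is fastest modulo a computable operator. Alton [1] proved that optimizers do not exist in general, and Zeugmann [11] showed that they do exist for some classes of arbitrarily complex functions. The corresponding problem for synthesis in the limit is surveyed in [12].

Any two complexity measures in the sense of Blum [3] are recursively related. One therefore expects that a change of the measure can be absorbed by a change of the operator. This is proved in [11, Theorem 3.4] for optimal and weakly optimal programs. It is left open there for compression indices and absolute compression indices, and we know of no published answer.

For compression indices the expectation turns out to be correct. Absolute compression indices behave differently, because such an index also competes with programs that are correct only on an initial segment. A sequence of such programs may converge, in values and in costs, to a function that is not recursive. Recursive relatedness puts no constraint on which non-recursive functions are obtained like this. We determine all possible sets of limits and construct classes that detect them. This gives the exact complexity of the transfer relation. It also shows that two conjectures of [11] are false for some measures.

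The closest earlier work concerns reliable identification. Blum and Blum [2] characterized reliability on the recursive functions by compression indices. Zeugmann [10] connected absolute compression indices, for operators of recursively bounded use, with reliability on all total functions. Both kinds of reliability also have characterizations by operator honesty (cf. [13, 14]). The checkers introduced below are a version of honesty that must hold at every argument, and Section 3 adapts the ideas of these characterizations to optimizers. Stephan and Zeugmann [9] proved that a reliably identifiable class of predicates from [2] is not enumerable. Other properties are known to depend on the measure [6, 9]. Our main contribution is the classification of this dependence for absolute compression.

Section 2 fixes the terminology. Section 3 describes optimizers without reference to complexity, and Section 4 states the main theorems. The proofs are collected in Section 5.

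## 2. Basic definitions and notations

We use [8] for recursion theory, including the normal forms and effective closure properties of the (lightface) classes $\Sigma^1_1$ and $\Pi^1_1$. The sets of total and of recursive functions on $\mathbb N$ are TF and $R$. A *predicate* is a $\{0,1\}$-valued member of $R$. A class belongs to NUM iff it is contained in a uniformly recursive sequence of total functions. We write $\langle\cdot,\cdot\rangle$ for Cantor's pairing function and put $\max\emptyset=0$.

Functions are identified with their sequences of values, and $f|n$ is $f(0)\dots f(n-1)$. Juxtaposition means concatenation. A set $D\subseteq\mathrm{TF}$ is a *tail set* iff $f\in D\Leftrightarrow\sigma f\in D$ for all $f\in\mathrm{TF}$ and $\sigma\in\mathbb N^*$. Both $R$ and TF are tail sets.

A *$\Pi^0_1$ class* is the set $[T]$ of infinite paths through a recursive tree $T\subseteq\mathbb N^*$. It is *binary* if $T\subseteq\{0,1\}^*$. We fix an infinite recursive binary tree $K$ without recursive paths [5].

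A *complexity measure* $(\varphi,\Phi)$, or simply $\Phi$, consists of an acceptable numbering $\varphi$ and cost functions $\Phi_i$. Here $\Phi_i$ and $\varphi_i$ have the same domain, and "$\Phi_i(x)=y$" is decidable. An *index* of the measure codes algorithms for $\varphi$ and for this decision. The set of such indices is arithmetical. Property $(+)$ of [11] says that $\Phi_i(x)\ge\varphi_i(x)$ whenever these are defined. A *finite variant* of $\Phi$ is a measure $\Phi'$ with the same numbering such that, for every $i$, $\Phi'_i(x)=\Phi_i(x)$ for almost all $x$.

We use Case's Operator Recursion Theorem [4] in the following form. Programs $t(0),t(1),\dots$ may be defined by a uniform description that refers to the values of $t$, and $t\in R$ may be taken strictly increasing.

An operator $\mathcal O$ is always given together with an oracle machine computing $\mathcal O(g,m)$ from $g$ and $m$. It is *general recursive* ($\mathcal O\in\mathrm{GRO}$) iff the machine halts for all $g\in\mathrm{TF}$ and all $m$. It is *total effective* ($\mathcal O\in\mathrm{TEO}$) iff the machine halts for all $g\in R$ and all $m$. The *use* $\Delta\mathcal O(g,m)$ is the least $n$ such that $g(0),\dots,g(n)$ are defined and the machine halts without asking for other values. It is $\infty$ if there is no such $n$.

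For any oracle machine $M$, the notation $M(\sigma,\dots){\downarrow}$ means that $\sigma$ is nonempty and $M$ halts within $|\sigma|$ steps, asking only for entries of $\sigma$. This relation is decidable and is preserved when $\sigma$ is extended.

**Definition 2.1** (cf. [11]). Let $\mathcal O\in\mathrm{TEO}$ and $\varphi_i=f\in R$.

(A) The program $i$ is an *$\mathcal O$-compression index* iff $\Phi_i(x)\le\mathcal O(\Phi_j,\max\{i,j,x\})$ for all $x$ and all programs $j$ of $f$.

(B) It is an *absolute $\mathcal O$-compression index* iff the following holds for all $j$ and $x$, with $m=\max\{i,x\}$: if $\varphi_j(y)=f(y)$ for all $y\le\Delta\mathcal O(\Phi_j,m)$, then $\Phi_i(x)\le\mathcal O(\Phi_j,m)$.

(C) For a recursive function $h$ of two variables, it is *$h$-optimal* iff every program $j$ of $f$ satisfies $\Phi_i(x)\le h(x,\Phi_j(x))$ for almost all $x$.

**Definition 2.2** (cf. [11]). A partial recursive function $\psi$ *standardizes* $U\subseteq R$ iff, for each $f\in U$, it maps all programs of $f$ to one and the same program of $f$. If some such $\psi$ produces programs of kind (A), (B) or (C) for all $f\in U$, then $U$ belongs to $\mathcal O\text{-FSCOMP}(\Phi)$, $\mathcal O\text{-FSACOMP}(\Phi)$ or $h\text{-FSOPT}(\Phi)$, respectively.

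We write $U\in\mathrm{FIN}$ iff some machine, reading the values of any $f\in U$, halts with a program of $f$. Requiring this program to be of kind (A) or (B) gives $\mathcal O\text{-FINCOMP}(\Phi)$ and $\mathcal O\text{-FINACOMP}(\Phi)$. By [11, Theorem 4.1],

$$\begin{aligned}\mathcal O\text{-FINCOMP}(\Phi)&=\mathrm{FIN}\cap\mathcal O\text{-FSCOMP}(\Phi),\\ \mathcal O\text{-FINACOMP}(\Phi)&=\mathrm{FIN}\cap\mathcal O\text{-FSACOMP}(\Phi).\end{aligned}\tag{1}$$

When the prefix $\mathcal O$ is omitted, we mean the union over all $\mathcal O\in\mathrm{GRO}$.

**Definition 2.3.** We write $\Phi\preceq\Phi^*$ iff for every $\mathcal O\in\mathrm{GRO}$ there is an $\mathcal O^*\in\mathrm{GRO}$ such that $\mathcal O\text{-FSACOMP}(\Phi)\subseteq\mathcal O^*\text{-FSACOMP}(\Phi^*)$.

An extension of [11, Theorem 3.4] to absolute compression indices would imply $\Phi\preceq\Phi^*$ for all measures. The next two definitions supply our tools for studying this relation.

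**Definition 2.4.** A pair $(\sigma,\tau)$ of sequences of the same length $n$ is a *trace* of $\Phi$ iff $\varphi_j|n=\sigma$ and $\Phi_j|n=\tau$ for some $j$. The *limit set* of $\Phi$ is

$$L(\Phi)=\{f\in\mathrm{TF}\mid \exists g\in\mathrm{TF}\ \forall n\ (f|n,g|n)\text{ is a trace}\}.$$

The measure is *transparent* iff for each $\tau$ only finitely many $(\sigma,\tau)$ are traces, and their complete list can be computed from $\tau$.

**Definition 2.5.** A *checker* is an oracle machine $V$ that accepts, rejects or diverges on $(f,i,x)\in\mathrm{TF}\times\mathbb N^2$, and that accepts only if $\varphi_i(x)$ is defined and equals $f(x)$. It is *total on $D$* iff it halts whenever $f\in D$. It *certifies* $i$ iff $\varphi_i\in R$ and $V(\varphi_i,i,x)$ accepts for every $x$.

Let $\mathrm{CHECK}[V]$ be the family of classes that can be standardized with programs certified by $V$. For $R\subseteq D\subseteq\mathrm{TF}$, let $\mathrm{CHECK}(D)$ be the union of these families over all checkers total on $D$.

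Any two acceptable numberings differ by a recursive permutation of the programs [8]. This permutation carries checkers and standardizers from one numbering to the other. Hence $\mathrm{CHECK}(D)$ depends on $D$ alone, and we move checkers between numberings without further comment.

## 3. Basic results

We first compute two limit sets. Let TIME count the steps of deterministic Turing machines with an input tape, a work tape, an output tape and a fixed alphabet. A measure *charges for size* iff there is a $\beta\in R$ such that $j\le\beta(\Phi_j(0))$ whenever $\Phi_j(0)$ is defined. An example is $\mathrm{TIME}^+$, which adds the binary length of $j$ to $\mathrm{TIME}_j(x)$ and thus pays for loading the program.

**Proposition 3.1.** (1) TIME *is transparent and* $L(\mathrm{TIME})=\mathrm{TF}$.

(2) *If $\Phi$ charges for size, then $\Phi$ is transparent and $L(\Phi)=R$.*

For compression indices the limit set plays no role, and the transfer question has a positive answer.

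**Theorem 3.2.** *Every measure satisfies* $\mathrm{FSCOMP}(\Phi)=\mathrm{CHECK}(R)$. *Moreover, for all measures $\Phi,\Phi^*$ and every* $\mathcal O\in\mathrm{TEO}$ *there is an* $\mathcal O^*\in\mathrm{GRO}$ *such that*

$$\mathcal O\text{-FSCOMP}(\Phi)\subseteq\mathcal O^*\text{-FSCOMP}(\Phi^*),\qquad \mathcal O\text{-FINCOMP}(\Phi)\subseteq\mathcal O^*\text{-FINCOMP}(\Phi^*).$$

For absolute compression indices, $L(\Phi)$ takes the place of $R$.

**Theorem 3.3.** (1) *Every measure satisfies* $\mathrm{FSACOMP}(\Phi)\subseteq\mathrm{CHECK}(L(\Phi))$. *Equality holds if $\Phi$ is transparent.*

(2) *If $\Phi^*$ is transparent and every $\Pi^0_1$ class that meets $L(\Phi^*)$ also meets $L(\Phi)$, then $\Phi\preceq\Phi^*$.*

Thus the measures that charge for size are greatest elements under $\preceq$, and TIME is a least element among the transparent measures.

**Remark.** Transparency cannot be omitted from the equality in (1). Consider the work-space measure used for [11, Theorem 3.2]. Every finite table has a program of cost zero, so the limit set is TF. For the same reason, every absolute $\mathcal O$-compression index $i$ has cost at most $\mathcal O(0^\infty,\max\{i,x\})$ at $x$. Hence $\mathrm{FSACOMP}\subseteq\mathrm{NUM}$ for this measure. However, for a measure $\Phi$ with $(+)$, the class

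$$\{f\in R\mid\varphi_{f(0)}=f,\ \forall x\ \Phi_{f(0)}(x)\le f(x+1)\}$$

is not in NUM [11, Section 4]. It is in $\mathrm{CHECK}(\mathrm{TF})$, since a checker can use $f(x+1)$ as a cost bound.

## 4. Main results

Every limit set is $\Sigma^1_1$ and contains $R$. Our first theorem shows that there is no further restriction, even when the asymptotic cost of every program is prescribed.

**Theorem 4.1.** *Let $\Phi^0$ be any measure, and let $D$ be a $\Sigma^1_1$ set with $R\subseteq D\subseteq\mathrm{TF}$. Then $\Phi^0$ has a transparent finite variant $\Phi$ with $L(\Phi)=D$. An index of $\Phi$ can be computed from a $\Sigma^1_1$ index of $D$. If $\Phi^0$ has property $(+)$, then so does $\Phi$.*

Next we construct classes that detect whether a tail set meets a given $\Pi^0_1$ class.

**Theorem 4.2.** *For every recursive tree $T$ there is a class* $U_T\in\mathrm{FIN}$ *of almost everywhere zero functions such that, for every tail set $D\supseteq R$,*

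$$U_T\in\mathrm{CHECK}(D)\iff D\cap[T]=\emptyset .$$

*If $T$ is binary, then $U_T$ consists of predicates.*

In particular,

$$U_K\in\mathrm{FINACOMP}(\mathrm{TIME}^+)-\mathrm{FSACOMP}(\mathrm{TIME}).$$

So [11, Theorem 3.4] extends neither to FINACOMP nor to FSACOMP, even for these two measures and for predicates of finite support. More generally, we obtain an exact criterion.

**Corollary 4.3.** *Let $\Phi$ and $\Phi^*$ be transparent measures whose limit sets are tail sets. The following are equivalent:*

(1) $\Phi\preceq\Phi^*$;

(2) $\mathrm{FINACOMP}(\Phi)\subseteq\mathrm{FINACOMP}(\Phi^*)$;

(3) *every $\Pi^0_1$ class that meets $L(\Phi^*)$ also meets $L(\Phi)$.*

We can now classify the transfer relation on all measures. Let $A_0,A_1,\dots$ be a standard enumeration of the $\Pi^1_1$ subsets of $\mathbb N$, and let $\Phi^{(e)}$ be the measure with index $e$.

**Theorem 4.4.** *Let $\Phi^0$ be any measure. There are $u,v\in R$ with the following properties.*

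(1) *Every $\Phi^{(u(a))}$ is a transparent finite variant of $\Phi^0$, and for all $a,b$,*

$$A_a\subseteq A_b\iff\Phi^{(u(a))}\preceq\Phi^{(u(b))}.$$

(2) *For all indices $d,e$ of measures,*

$$\Phi^{(d)}\preceq\Phi^{(e)}\iff A_{v(d)}\subseteq A_{v(e)}.$$

*In particular, every countable partial order embeds into the finite variants of $\Phi^0$ under $\preceq$.*

All the measures in (1) have the same complexity classes and, for each $h$, the same $h$-optimal programs.

We turn to predicates. Say that $\Phi$ has *property* (Z) iff every class of predicates in $\mathrm{FSACOMP}(\Phi)$ belongs to NUM and, for some recursive $h$, to $h\text{-FSOPT}(\Phi)$. In [11, Theorem 4.5] this conclusion is proved for operators whose use has a recursive bound independent of the oracle. The conjecture stated after that theorem says that every measure has property (Z).

**Theorem 4.5.** (1) *Suppose that $L(\Phi)$ meets every nonempty binary $\Pi^0_1$ class. Then for every* $\mathcal O\in\mathrm{GRO}$ *there is a $t\in R$ such that every absolute $\mathcal O$-compression index $i$ of a predicate satisfies $\Phi_i(x)\le t(\max\{i,x\})$ for all $x$. In particular, $\Phi$ has property* (Z).

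(2) *Suppose that $\Phi$ is transparent and that $L(\Phi)$ is a tail set missing some nonempty binary $\Pi^0_1$ class. Then* $\mathrm{FINACOMP}(\Phi)-\mathrm{NUM}$ *contains a class of predicates.*

**Corollary 4.6.** *Property* (Z) *holds for* TIME *and fails for every measure that charges for size. The set of indices of measures with property* (Z) *is $\Sigma^1_1$-complete.*

Consequently, no arithmetical condition, and not even a $\Pi^1_1$ condition, describes exactly the measures for which the conjecture is true.

The final conjecture of [11] asserts a chain of three strict inclusions for all sufficiently large operators. Its first link is $\mathcal O\text{-FSACOMP}(\Phi)\subsetneq\mathcal O\text{-FSCOMP}(\Phi)$. For TIME, the class $U_K$ does separate these families for all sufficiently large $\mathcal O\in\mathrm{GRO}$, by Theorems 3.2, 3.3 and 4.2. For measures that charge for size, Section 3 gives $\mathrm{FSACOMP}(\Phi)=\mathrm{FSCOMP}(\Phi)$, but this equality allows the operator to change. Under a stronger hypothesis, satisfied for example by $\Phi_j(x)=\langle j,\mathrm{TIME}_j(x)\rangle$, one operator serves on both sides.

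**Theorem 4.7.** *Suppose that some $\nu\in R$ satisfies $\nu(\Phi_j(0))=j$ whenever $\Phi_j(0)$ is defined. Then for every* $\mathcal O_0\in\mathrm{TEO}$ *there is an* $\mathcal O\in\mathrm{TEO}$ *with $\mathcal O(g,m)\ge\mathcal O_0(g,m)$ for all $g\in R$ and all $m$, such that*

$$\mathcal O\text{-FSACOMP}(\Phi)=\mathcal O\text{-FSCOMP}(\Phi).$$

*If $\mathcal O_0$ is general recursive, then so is $\mathcal O$, and the inequality holds on* TF.

Hence the conjectured chain fails for these measures. We make no claim about its other two links.

## 5. Proofs

**Proof of Proposition 3.1.** (1) A machine with running times $\tau$ on the inputs below $|\tau|$ enters at most $\sum_{y<|\tau|}(\tau(y)+1)$ states on these inputs. Deleting the other states does not affect these runs. Up to renaming there are only finitely many machines of that size, and simulating them gives all traces $(\sigma,\tau)$.

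For each $\sigma$, take a machine that holds $\sigma$ in its finite control, reads its input $x$ once, and prints $\sigma(x)$ if $x<|\sigma|$. These machines can be built so that the time on such an input depends only on $x$ and $\sigma(x)$. Call this time $c(x,\sigma(x))$. For any $f\in\mathrm{TF}$, the function $g(x)=c(x,f(x))$ then witnesses $f\in L(\mathrm{TIME})$.

(2) A nonempty trace $(\sigma,\tau)$ can only come from a program $j\le\beta(\tau(0))$, and $\Phi_j|n=\tau$ is decidable. This gives transparency. If $g$ witnesses $f\in L(\Phi)$, then one $j\le\beta(g(0))$ produces $(f|n,g|n)$ for infinitely many $n$. Hence $f=\varphi_j\in R$. The inclusion $R\subseteq L(\Phi)$ holds for every measure. □

The following lemma is needed for Theorems 3.2 and 4.7. It obtains information about a correct program from programs that are only known to be correct on an initial segment, in the spirit of [2].

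**Lemma 5.1.** *Let $\Phi$ be a measure and* $\mathcal O\in\mathrm{TEO}$. *There is an oracle machine which, for every $f\in R$ and $M\in\mathbb N$, halts with numbers $E\ge M$ and $B$ such that the following holds. If $f$ has a program $i\le M$, then $f$ has a program $k\le E$ with $\mathcal O(\Phi_k,E)\le B$.*

**Proof.** We define programs $k(i,j,M)$ by the Operator Recursion Theorem. Put

$$E(j,M)=\max\bigl(\{M\}\cup\{k(i,j,M)\mid i\le M\}\bigr).$$

On input $y$, the program $k=k(i,j,M)$ first computes $\Phi_k|y$. If $\mathcal O(\Phi_k|y,E(j,M)){\downarrow}$, it outputs $\varphi_i(y)$. Otherwise it outputs $\varphi_j(y)$. The least $y$ for which $\Phi_k|y$ is defined and the first case applies is called the *switching point* of $k$.

If $\varphi_j$ is total, the switching point exists. Otherwise induction on $y$ would give $\varphi_k=\varphi_j$. Then $\Phi_k\in R$ and $\mathcal O(\Phi_k,E(j,M))$ would converge, a contradiction.

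The machine searches, by dovetailing, for a $j$ such that for every $i\le M$ the program $k(i,j,M)$ has a switching point $y_i$ and $\varphi_j|y_i=f|y_i$. Every program of $f$ qualifies, so the search ends. The output is

$$E=E(j,M),\qquad B=\max_{i\le M}\mathcal O(\Phi_{k(i,j,M)}|y_i,E).$$

Let $i\le M$ and $\varphi_i=f$. The program $k=k(i,j,M)$ follows $\varphi_j$ below $y_i$ and follows $\varphi_i$ from $y_i$ on. So it computes $f$, and it satisfies both bounds. □

**Proof of Theorem 3.2.** We pass from operators to checkers and back.

**Claim 1.** *For every measure and every* $\mathcal O\in\mathrm{TEO}$, *some checker total on $R$ certifies all $\mathcal O$-compression indices.*

Apply Lemma 5.1 to $\mathcal O^+(g,m)=\max_{n\le m}\mathcal O(g,n)$. On $(f,i,x)$, the checker computes $E$ and $B$ for $M=\max\{i,x\}$. It accepts iff $\Phi_i(x)\le B$ and $\varphi_i(x)=f(x)$. This checker is total on $R$. If $i$ is an $\mathcal O$-compression index of $f$, the program $k$ from the lemma gives

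$$\Phi_i(x)\le\mathcal O(\Phi_k,\max\{i,k,x\})\le\mathcal O^+(\Phi_k,E)\le B.$$

Hence $i$ is certified.

**Claim 2.** *For every measure and every checker $V$ total on $R$, there is an* $\mathcal O^*\in\mathrm{GRO}$ *such that all programs certified by $V$ are $\mathcal O^*$-compression indices.*

To compute $\mathcal O^*(g,m)$, search for each $j\le m$ for the least $n$ such that one of the following holds:

- (a) the statement $\Phi_j(y)=g(y)$ is false for some $y<n$;
- (b) $\Phi_j|n=g|n$, and $V(\varphi_j|n,i,x){\downarrow}$ for all $i,x\le m$.

Both conditions are decidable. If $g$ is total and (a) never holds, then $\varphi_j\in R$, so (b) eventually holds. Output the maximum of $\Phi_i(x)$ over all pairs $(i,x)$ accepted in one of the cases (b). These costs are defined because $V$ is a checker. Thus $\mathcal O^*\in\mathrm{GRO}$.

Let $i$ be certified, $\varphi_j=\varphi_i$ and $m=\max\{i,j,x\}$. In the computation of $\mathcal O^*(\Phi_j,m)$, the search for $j$ ends in (b) and $(i,x)$ is accepted. So $\Phi_i(x)\le\mathcal O^*(\Phi_j,m)$, which proves the claim.

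Applying both claims to $\Phi$ gives $\mathrm{FSCOMP}(\Phi)=\mathrm{CHECK}(R)$. Applying Claim 1 to $\Phi$ and Claim 2 to $\Phi^*$ gives

$$\mathcal O\text{-FSCOMP}(\Phi)\subseteq\mathrm{CHECK}[V]\subseteq\mathcal O^*\text{-FSCOMP}(\Phi^*).$$

The assertion for FINCOMP follows from the identities (1). □

**Proof of Theorem 3.3.** Again there are two directions.

**Claim 1.** *For every measure $\Phi$ and every* $\mathcal O\in\mathrm{GRO}$, *some checker total on $L(\Phi)$ certifies all absolute $\mathcal O$-compression indices.*

On $(f,i,x)$, put $m=\max\{i,x\}$. Enumerate traces until one of the form $(f|n,\tau)$ with $\mathcal O(\tau,m){\downarrow}$ appears. Accept iff $\Phi_i(x)\le\mathcal O(\tau,m)$ and $\varphi_i(x)=f(x)$.

If $g$ witnesses $f\in L(\Phi)$, then $\mathcal O(g|n,m){\downarrow}$ for some $n$, so the search ends. Let $j$ produce the trace that is found. Then $\Delta\mathcal O(\Phi_j,m)<n$ and $\varphi_j|n=f|n$. If $i$ is an absolute $\mathcal O$-compression index of $f$, it follows that $\Phi_i(x)\le\mathcal O(\Phi_j,m)=\mathcal O(\tau,m)$. So the checker accepts.

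**Claim 2.** *If $\Phi$ is transparent and the checker $V$ is total on $L(\Phi)$, there is an* $\mathcal O\in\mathrm{GRO}$ *such that all programs certified by $V$ are absolute $\mathcal O$-compression indices.*

To compute $\mathcal O(g,m)$, read $g|n$ for $n=1,2,\dots$ until

$$V(\sigma,i,x){\downarrow}\quad\text{for all traces }(\sigma,g|n)\text{ and all }i,x\le m.$$

Transparency makes this test decidable. Output the maximum of $\Phi_i(x)$ over the pairs accepted in these finitely many computations.

Suppose that the search does not end for some total $g$. Consider the sequences $\sigma$, of any length $n$, such that $(\sigma,g|n)$ is a trace and $V(\sigma,i,x){\downarrow}$ fails for some $i,x\le m$. They form a tree whose levels are finite and nonempty. By König's Lemma it has a path $f$, and $g$ witnesses $f\in L(\Phi)$. The finitely many computations $V(f,i,x)$ with $i,x\le m$ therefore all halt on some initial segment of $f$. This segment is not in the tree, a contradiction. Hence $\mathcal O\in\mathrm{GRO}$.

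Let $i$ be a certified program of $f$ and $m=\max\{i,x\}$. Suppose that $\varphi_j$ agrees with $f$ up to $\Delta\mathcal O(\Phi_j,m)$. This use is finite, since otherwise $\varphi_j=f$ and $\Phi_j\in R$. Let $\Phi_j|n$ be the segment read by $\mathcal O$. Then $(f|n,\Phi_j|n)$ is a trace, so $V(f|n,i,x){\downarrow}$. This computation accepts because $i$ is certified. Thus $\Phi_i(x)\le\mathcal O(\Phi_j,m)$, which proves the claim.

Assertion (1) follows from the two claims. For (2), let $\mathcal O\in\mathrm{GRO}$ and take $V$ from Claim 1 for $\Phi$. For fixed $i$ and $x$, the functions $f$ on which $V(f,i,x)$ diverges form a $\Pi^0_1$ class. It misses $L(\Phi)$, and hence it misses $L(\Phi^*)$. So $V$ is total on $L(\Phi^*)$, and Claim 2 for $\Phi^*$ supplies $\mathcal O^*$. □

**Proof of Theorem 4.1.** From the index of $D$, compute a recursive tree $S$ of pairs of sequences of equal length such that

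$$D=\{f\mid\exists w\ \forall n\ (f|n,w|n)\in S\}.$$

By padding, choose an injective recursive function $p$ with recursive range such that $\varphi_{p(\sigma,\rho)}=\sigma0^\infty$ for all such pairs $(\sigma,\rho)$, whether or not they are in $S$. If $j=p(\sigma,\rho)$ with $(\sigma,\rho)\in S$, put $\ell(j)=|\sigma|$. For all other $j$, put $\ell(j)=0$. Define

$$\Phi_j(x)=\begin{cases}2\langle\sigma(x),\rho(x)\rangle&\text{if }x<\ell(j),\text{ where }j=p(\sigma,\rho),\\ 2\langle j,\Phi^0_j(x)\rangle+1&\text{if }x=\ell(j),\\ \Phi^0_j(x)&\text{if }x>\ell(j).\end{cases}$$

The function $\Phi_j$ has the same domain as $\varphi_j$, and "$\Phi_j(x)=y$" is decidable. So $\Phi$ is a measure and a finite variant of $\Phi^0$, obtained effectively from $S$. Property $(+)$ is preserved because $\langle a,b\rangle\ge\max\{a,b\}$.

We determine the traces with a given nonempty second component $\tau$.

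*Case 1: all entries of $\tau$ are even.* Write $\tau(x)=2\langle\sigma(x),\rho(x)\rangle$. A program $j$ with these costs has $\ell(j)\ge|\tau|$. Hence its values begin with $\sigma$, and $(\sigma,\rho)\in S$. Conversely, if $(\sigma,\rho)\in S$, then $p(\sigma,\rho)$ produces the trace $(\sigma,\tau)$.

*Case 2: $\tau$ has an odd entry.* The first odd entry determines the only program $j$ that can have these costs. We can decide whether it does, and if so compute its values.

Thus $\Phi$ is transparent. Let $g$ witness $f\in L(\Phi)$. If all values of $g$ are even, Case 1 yields a path through $S$ with first component $f$, so $f\in D$. Otherwise Case 2 shows that a single program produces all sufficiently long traces $(f|n,g|n)$, so $f\in R\subseteq D$. Conversely, if $(f,w)$ is a path through $S$, then $g(x)=2\langle f(x),w(x)\rangle$ witnesses $f\in L(\Phi)$. □

**Proof of Theorem 4.2.** Fix any measure $\Phi$, an effective list $V_0,V_1,\dots$ of all oracle machines with answers "accept" and "reject", and an effective numbering of $\mathbb N^*$. As in the proof of [11, Theorem 3.1], a program will wait until the standardizer has answered on it. It will then follow the tree $T$ long enough to obtain a rejection.

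By the Operator Recursion Theorem there is a strictly increasing $b\in R$ such that, for $p=\langle z,v\rangle$, the function $f_p=\varphi_{b(p)}$ is as follows. If $\varphi_z(b(p))$ is undefined, then $f_p=0^p10^\infty$, and we put $a_p=\infty$. Otherwise put

$$i_p=\varphi_z(b(p)),\qquad \alpha_p=0^p10^{\Phi_z(b(p))},\qquad a_p=|\alpha_p|.$$

Search for the first $\rho\in T$, and then the least $c\in\{0,1\}$, such that

$$V_v(\alpha_p\,c\,\rho,\ i_p,\ a_p){\downarrow}\ \text{ and rejects.}\tag{2}$$

If the search succeeds, then $f_p=\alpha_p\,c\,\rho\,0^\infty$. If it does not, then $f_p$ is the finite function $\alpha_p$.

This description is effective, because "$x<a_p$" is decidable and $f_p$ agrees with $0^p10^\infty$ below $a_p$.

Let $U_T$ consist of the total functions $f_p$. They are zero almost everywhere, and they are predicates if $T$ is binary. The position of the first $1$ reveals $p$. So the program $b(p)$ can be computed from the values of $f_p$, and hence from any program of $f_p$. This identifies and standardizes $U_T$.

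**Claim 1.** *If $D\cap[T]=\emptyset$, then* $U_T\in\mathrm{CHECK}(D)$.

On $(f,i,x)$, reject unless $i=b(p)$ for some $p$. This is decidable since $b$ is strictly increasing. If $x<a_p$, then $f_p(x)$ is known, and we accept iff it equals $f(x)$.

If $x\ge a_p$, read $f(a_p+1),f(a_p+2),\dots$ until the sequence $\eta$ read so far is outside $T$. Carry out the search (2) up to the largest code number of an initial segment of $\eta$. If this bounded search fails, reject. If it succeeds, it has found the same $\rho$ and $c$ as the unbounded search. Then $f_p(x)$ is known, and we accept iff it equals $f(x)$.

This machine is a checker. It is total on $D$, since no tail of a member of $D$ lies in $[T]$. Now let $f=f_p\in U_T$ and $i=b(p)$. The checker halts because $R\subseteq D$. If $x\ge a_p$, the sequence $\rho$ used in $f_p$ is an initial segment of $\eta$, so the bounded search succeeds. Hence $b(p)$ is certified.

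**Claim 2.** *If $D\cap[T]\ne\emptyset$, then* $U_T\notin\mathrm{CHECK}(D)$.

Let $X\in D\cap[T]$. Suppose that $\varphi_z$ standardizes $U_T$ with programs certified by a checker $V_v$ that is total on $D$. Put $p=\langle z,v\rangle$. If $\varphi_z(b(p))$ were undefined, then $b(p)$ would be a program of a member of $U_T$, which is impossible. So $i_p$ and $\alpha_p$ are defined.

Both $\alpha_p0X$ and $\alpha_p1X$ belong to $D$. Hence $V_v$ halts on both with arguments $i_p,a_p$. The two functions differ at $a_p$, so at least one is rejected. Therefore (2) holds for a sufficiently long initial segment $\rho$ of $X$, and the search succeeds.

It follows that $f_p\in U_T$ and that $V_v(f_p,i_p,a_p)$ rejects. But $i_p=\varphi_z(b(p))$ must be a certified program of $f_p$. This contradiction completes the proof. □

**Proof of Corollary 4.3.** Theorem 3.3(2) shows that (3) implies (1). Intersecting with FIN shows that (1) implies (2). If (3) fails for the class $[T]$, then Theorems 4.2 and 3.3(1) give $U_T\in\mathrm{FINACOMP}(\Phi)-\mathrm{FSACOMP}(\Phi^*)$. So (2) fails. □

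**Proof of Theorem 4.4.** (1) Obtain the tree $K_n$ from $K$ by adding $2n$ to every entry. Let $C_n$ be the set of functions that have a tail which is also a tail of some member of $[K_n]$. The $C_n$ are uniformly arithmetical tail sets, and they contain no recursive function. They are pairwise disjoint, since almost all values of a member of $C_n$ lie in $\{2n,2n+1\}$. Put

$$D_a=R\cup\bigcup_{n\notin A_a}C_n .$$

This is a tail set, and a $\Sigma^1_1$ index of it can be computed from $a$. Let $u(a)$ be the index of the measure given by Theorem 4.1 for $D_a$.

If $A_a\subseteq A_b$, then $D_b\subseteq D_a$, so every $\Pi^0_1$ class meeting $D_b$ meets $D_a$. If $n\in A_a-A_b$, then $[K_n]$ meets $D_b$ and misses $D_a$. Corollary 4.3 now gives (1).

(2) Let $\mathcal O_o$ be the $o$th oracle machine and $\psi_z$ the $z$th partial recursive function. For an index $e$ of a measure, let $W(e,o,z)$ be the class of all $f\in R$ such that $\psi_z$ maps all programs of $f$ to one and the same absolute $\mathcal O_o$-compression index of $f$, with respect to $\Phi^{(e)}$. Membership of a recursive function in this class is an arithmetical condition on its program and on $e,o,z$.

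For $\mathcal O_o\in\mathrm{GRO}$, the family $\mathcal O_o\text{-FSACOMP}(\Phi^{(e)})$ consists of the subclasses of the classes $W(e,o,z)$, $z\in\mathbb N$. Thus the inclusion

$$\mathcal O_o\text{-FSACOMP}(\Phi^{(c)})\subseteq\mathcal O_{o'}\text{-FSACOMP}(\Phi^{(e)})\tag{3}$$

is expressed by the arithmetical statement $\forall z\,\exists z'\ W(c,o,z)\subseteq W(e,o',z')$.

Let $B_e$ be the set of all $\langle c,o\rangle$ such that $c$ is an index of a measure, $\mathcal O_o\in\mathrm{GRO}$, and (3) holds for some $o'$ with $\mathcal O_{o'}\in\mathrm{GRO}$. Put $B_e=\emptyset$ if $e$ is not an index of a measure. Membership in GRO is $\Pi^1_1$, and $\Pi^1_1$ is effectively closed under conjunction and number quantifiers. Hence $B_e=A_{v(e)}$ for some $v\in R$.

If $\Phi^{(d)}\preceq\Phi^{(e)}$, then $B_d\subseteq B_e$ by transitivity of inclusion. Conversely, $\langle d,o\rangle\in B_d$ whenever $\mathcal O_o\in\mathrm{GRO}$. So $B_d\subseteq B_e$ implies $\Phi^{(d)}\preceq\Phi^{(e)}$.

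Finally, there is a recursive partial order into which every countable partial order embeds [7]. Sending each element to the set of elements below or equal to it embeds that order into the recursive sets under inclusion. Now apply (1). □

**Proof of Theorem 4.5.** (1) For each $m$, let $Q_m$ be the set of binary sequences $\sigma$ such that $\mathcal O(\tau,m){\downarrow}$ for some trace $(\sigma,\tau)$. These sets are uniformly recursively enumerable. The infinite binary sequences with no initial segment in $Q_m$ therefore form a binary $\Pi^0_1$ class. This class misses $L(\Phi)$ because $\mathcal O\in\mathrm{GRO}$. By hypothesis it is empty.

By compactness, there are finitely many traces $(\sigma_1,\tau_1),\dots,(\sigma_r,\tau_r)$ with $\mathcal O(\tau_l,m){\downarrow}$ such that every infinite binary sequence extends some $\sigma_l$. This covering property is decidable, so such a list can be found effectively from $m$. Put $t(m)=\max_l\mathcal O(\tau_l,m)$.

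Let $i$ be an absolute $\mathcal O$-compression index of a predicate $f$, and let $m=\max\{i,x\}$. Choose $l$ such that $f$ extends $\sigma_l$, and a program $j$ producing $(\sigma_l,\tau_l)$. Then $\varphi_j$ agrees with $f$ up to $\Delta\mathcal O(\Phi_j,m)$. Hence $\Phi_i(x)\le\mathcal O(\tau_l,m)\le t(m)$.

Such an $i$ is $h$-optimal for $h(x,y)=t(x)$. Moreover, $f$ is the $i$th member of the uniformly recursive sequence of total functions

$$x\mapsto\begin{cases}\varphi_i(x)&\text{if }\Phi_i(x)\le t(\max\{i,x\}),\\0&\text{otherwise.}\end{cases}$$

This proves (Z).

(2) Let $T$ be an infinite recursive binary tree with $[T]\cap L(\Phi)=\emptyset$. For each $e$, define block by block

$$f_e=0^e1\,c_0\rho_0\,c_1\rho_1\,c_2\rho_2\cdots .$$

If $a_n$ is the position at which the block $c_n\rho_n$ begins, then $c_n=1$ if $\varphi_e(\langle n,a_n\rangle)=0$, and $c_n=0$ if this value is positive. The sequence $\rho_n$ is the lexicographically first member of $T$ of length $\Phi_e(\langle n,a_n\rangle)$. If the computation diverges, $f_e$ is undefined from $a_n$ on.

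Choose a strictly increasing $d\in R$ with $\varphi_{d(e)}=f_e$, and let $U=\{f_e\mid\varphi_e\in R\}$. This is a class of predicates. It is finitely identified and standardized by the programs $d(e)$.

Let $g_0,g_1,\dots$ be any uniformly recursive sequence of total functions. Choose $e$ with $\varphi_e(\langle n,x\rangle)=g_n(x)$. Then $f_e\in U$ and $f_e(a_n)\ne g_n(a_n)$ for every $n$. Hence $U\notin\mathrm{NUM}$.

It remains to construct a checker. On $(f,i,x)$, reject unless $i=d(e)$ for some $e$. For each $a\le x$, find the least $s_a$ with $f(a+1)\dots f(a+s_a)\notin T$, and put $s=\max_{a\le x}s_a$. Construct $f_e$ up to position $x$, but reject as soon as the test $\Phi_e(\langle n,a_n\rangle)\le s$ fails for some $a_n\le x$. If no test fails, accept iff $f_e(x)=f(x)$.

This checker is total on $L(\Phi)$, since $L(\Phi)$ is a tail set missing $[T]$. For $f=f_e\in U$ we have $s_{a_n}>|\rho_n|=\Phi_e(\langle n,a_n\rangle)$, so $d(e)$ is certified. Theorem 3.3(1) and the identities (1) give $U\in\mathrm{FINACOMP}(\Phi)$. □

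**Proof of Corollary 4.6.** The first assertion follows from Proposition 3.1 and Theorem 4.5, because $R\cap[K]=\emptyset$.

Use the classes $W(e,o,z)$ from the proof of Theorem 4.4. The measure $\Phi^{(e)}$ has property (Z) iff, for all $o$ and $z$, either $\mathcal O_o\notin\mathrm{GRO}$ or the class of predicates in $W(e,o,z)$ belongs to NUM and to some $h\text{-FSOPT}(\Phi^{(e)})$. The first alternative is $\Sigma^1_1$ and the second is arithmetical. So the index set is $\Sigma^1_1$.

For hardness, let $B\subseteq\mathbb N$ be $\Sigma^1_1$. The sets

$$D_n=\{f\in\mathrm{TF}\mid f\in R\text{ or }n\in B\}$$

are uniformly $\Sigma^1_1$. Theorem 4.1 computes from $n$ a transparent measure whose limit set is TF if $n\in B$, and is $R$ otherwise. By Theorem 4.5, this measure has property (Z) iff $n\in B$. □

**Proof of Theorem 4.7.** Replacing $\mathcal O_0(g,m)$ by $\max_{n\le m}\mathcal O_0(g,n)$, we may assume that it is nondecreasing in $m$. Choose a recursive function $q$ with $\varphi_{q(i,M)}=\varphi_i$ and $q(i,M)\ge M$. We build a step function by a search of the kind used in gap theorems.

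Given $f\in R$ as an oracle, define $0=M_0<M_1<\cdots$ and $t_0\le t_1\le\cdots$ in stages. At stage $s$, run the machine of Lemma 5.1 for $\mathcal O_0$ on $f$ and $M_s$, obtaining $E_s$ and $B_s$. Put $M_{s+1}=E_s+1$. Let $t_s$ be the least number that is at least $B_s$, at least every earlier $t_r$, and satisfies

$$\Phi_i(x)\le t_s\ \Longrightarrow\ \Phi_{q(i,M_i)}(x)\le t_s\qquad\text{for all }i\le s,\ x\le E_s.\tag{4}$$

Condition (4) is decidable. Every sufficiently large number satisfies it, because $i$ and $q(i,M_i)$ have the same domain. Put $H(f,m)=t_s$ for $M_s\le m\le E_s$. Then $H\in\mathrm{TEO}$, and $H(f,m)$ is nondecreasing in $m$.

To compute $\mathcal O(g,m)$, put $j=\nu(g(0))$. Read $g|n$ for $n=1,2,\dots$ until one of the following occurs.

- (a) The statement $\Phi_j(y)=g(y)$ is false for some $y<n$. Then output $\mathcal O_0(g,m)$.
- (b) $\Phi_j|n=g|n$ and $H(\varphi_j|n,m){\downarrow}$. Then output $\max\{\mathcal O_0(g,m),H(\varphi_j|n,m)\}$.

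If $g$ is total and (a) never occurs, then $\varphi_j\in R$ and (b) occurs. So $\mathcal O$ has the required totality and majorizes $\mathcal O_0$. For every total $\varphi_j$,

$$\mathcal O(\Phi_j,m)=\max\{\mathcal O_0(\Phi_j,m),H(\varphi_j,m)\}.$$

This is nondecreasing in $m$. Hence every absolute $\mathcal O$-compression index is an $\mathcal O$-compression index, which gives one inclusion.

Conversely, let $i$ be an $\mathcal O$-compression index of $f$. Put $i'=q(i,M_i)$, where $M_i$ is computed with oracle $f=\varphi_i$. The map $i\mapsto i'$ is partial recursive. We show that $i'$ is an absolute $\mathcal O$-compression index of $f$.

Given $x$, let $m=\max\{i',x\}$, and choose $s$ with $M_s\le m\le E_s$. Since $m\ge M_i$, we have $i\le s\le M_s$. By Lemma 5.1, $f$ has a program $k\le E_s$ with $\mathcal O_0(\Phi_k,E_s)\le B_s\le t_s$. Therefore

$$\Phi_i(x)\le\mathcal O(\Phi_k,\max\{i,k,x\})\le\mathcal O(\Phi_k,E_s)=t_s .$$

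By (4), $\Phi_{i'}(x)\le t_s=H(f,m)$.

Now let $\varphi_j$ agree with $f$ up to $\Delta\mathcal O(\Phi_j,m)$. As before, this use is finite. Since $\nu(\Phi_j(0))=j$, the computation of $\mathcal O(\Phi_j,m)$ ends in case (b), with $\varphi_j|n=f|n$. Thus

$$\mathcal O(\Phi_j,m)\ge H(f,m)\ge\Phi_{i'}(x).$$

Composing a standardizer with $i\mapsto i'$ gives the other inclusion. □
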